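\documentclass[a4paper,envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Mn}{M_{\mathrm{norm}}}
\newcommand{\BR}{{B\!R}}
\newcommand{\nBR}{{\overline{B}\!R}}
\newcommand{\BnR}{{B\!\overline{R}}}
\newcommand{\nBnR}{{\overline{B}\!\overline{R}}}

\title{A Short Proof that Solomonoff Induction Violates Nicod's Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Let $H$ be the hypothesis that all ravens are black.
Leike and Hutter proved that on every computable sequence of observations
satisfying $H$, the Solomonoff posterior of $H$ drops infinitely often,
whereas the normalized posterior eventually rises at every step.
We prove both statements, and their counterfactual versions,
directly from the definition of a universal machine.
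The proofs need three simple machines and the law of total probability.
They use no Kolmogorov complexity, no coding theorem, and no merging of opinions.
The same method shows that the unnormalized posterior almost surely
drops infinitely often on uniform i.i.d.\ observations.
\end{abstract}


\section{Introduction}
\label{sec:introduction}

Should every black raven make us more confident in
the hypothesis $H$ that all ravens are black?
\emph{Nicod's criterion}~\cite{Nicod} says that it should.
Applied to the contrapositive of $H$, the criterion says the same of a green apple,
and this is Hempel's \emph{paradox of confirmation}~\cite{Hempel}.
Good~\cite{Good} observed that the criterion fails for some Bayesian priors.
One may then ask whether it holds for Solomonoff's prior $M$~\cite{Solomonoff},
which has been proposed as a prior for inductive inference in general~\cite{Hutter,RH}.

Leike and Hutter~\cite{LH} showed that it does not.
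For every universal machine and every computable sequence of observations
without non-black ravens, they proved the following.
\begin{itemize}
\item Under $M$, infinitely many of the observations disconfirm $H$
  \cite[Thm.~8]{LH}.
\item Under the normalized prior $\Mn$, all but finitely many of them confirm $H$
  \cite[Thm.~11]{LH}.
\item Under either prior, a counterfactual black raven disconfirms $H$ at some step,
  provided that infinitely many observations are not black ravens
  \cite[Thm.~7, Cor.~12]{LH}.
\end{itemize}
Theirs is the only proof we know of.
It splits the prior into five parts and estimates these
with the help of the Kolmogorov complexity $K(t)$ of the time step.
It draws on the coding theorem,
the density of incompressible numbers,
the slow growth of $\min_{n \geq t} K(n)$,
and the Blackwell--Dubins theorem~\cite{BD}.

We obtain the same results without any of these tools, by making two changes.

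First, Leike and Hutter had the idea of a program that stalls
at a time step which is much harder to describe than the program itself.
We keep this idea.
Their program stalls at an incompressible $t$,
and the coding theorem then shows that the $t$-th observation
eliminates little of the weight against $H$.
Our program watches this weight itself and stalls the first time it is small.
The required bound then holds by construction (Theorem~\ref{thm:io}).

Second, they compare two probabilities of leaving the observed sequence
by showing that each is of order $2^{-K(t)}$, building on \cite{Hutter}.
Only the ratio matters, and we bound it in one step
with a machine that appends a non-black raven
to the first wrong symbol printed by the universal machine.
It follows that eventually \emph{every} counterfactual observation disconfirms $H$
(Theorem~\ref{thm:counterfactual}).
Under $\Mn$ the actual observation is then forced to confirm $H$
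(Theorem~\ref{thm:norm}).
Editing the output of the universal machine is a known device;
Wood, Sunehag, and Hutter truncate it in \cite[Lem.~15]{WSH}.

The stalling argument also extends to a stochastic example
left undecided in \cite{LH} (Theorem~\ref{thm:iid}).
Our notation is collected on page~\pageref{app:notation}.


\section{Preliminaries}
\label{sec:preliminaries}

For a finite alphabet $\X$, let $\X^\sharp := \X^* \cup \X^\infty$
be the set of finite and infinite strings.
We write $x_{1:t} := x_1 \ldots x_t$ and $x_{<t} := x_{1:t-1}$.
The \emph{cylinder} $\Gamma_y \subseteq \X^\sharp$ of a finite string $y$
consists of $y$ and all its extensions.
All distributions are defined on the $\sigma$-algebra generated by the cylinders.
Inside a probability we abbreviate $\Gamma_y$ to $y$.
Thus $P(y)$ is the probability of starting with $y$,
while $P(\{y\})$ is the probability of being equal to $y$.
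For $a \in \X$ we put $P(a \mid y) := P(ya)/P(y)$.

A \emph{monotone machine} $T$ reads bits from a one-way input tape
and prints symbols from $\X$ on a one-way output tape.
Let $P_T$ be the distribution of its entire output, finite or infinite,
when the input consists of fair coin flips.
Fix any \emph{universal} monotone machine $U$.
As usual, this means that for every $T$ there is a finite bit string $w$
with $U(wp) = T(p)$ for all inputs $p$ (see \cite[Def.~2]{WSH}).
\emph{Solomonoff's prior} is $M := P_U$.
The coin flips begin with $w$ with probability $c_T := 2^{-|w|} > 0$, so
\begin{equation}\label{eq:universal}
M(S) \;\geq\; c_T\, P_T(S)
\qquad\text{for every measurable } S \subseteq \X^\sharp .
\end{equation}
In particular, $M(\{x\}) > 0$ whenever $x$ is finite or computable.

The \emph{normalized prior} $\Mn$ is the distribution on infinite strings with
\begin{equation}\label{eq:norm}
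\Mn(a \mid y) \;:=\; \frac{M(ya)}{\sum_{a' \in \X} M(ya')} \;\geq\; M(a \mid y).
\end{equation}
Multiplying these inequalities along a string gives $\Mn(y) \geq M(y)$.


\section{The Black Raven Problem}
\label{sec:ravens}

\paragraph{Setup.}
We use the formalization of \cite{LH}, which follows \cite[Sec.~7.4]{RH}.
The alphabet is $\X := \{ \BR, \nBR, \BnR, \nBnR \}$,
where $B$ stands for `black', $R$ for `raven', and a bar for negation.
The hypothesis $H \subseteq \X^\sharp$ is the set of strings
that avoid the non-black raven $\nBR$, and $H^c$ is its complement.
Finite strings can belong to $H$:
a machine that falls silent without having printed $\nBR$ counts in favor of $H$.

\paragraph{Confirmation and Disconfirmation.}
Given a prior $P$ and a history $y$, the observation $a$
\emph{confirms} $H$ if $P(H \mid ya) > P(H \mid y)$ and
\emph{disconfirms} $H$ if $P(H \mid ya) < P(H \mid y)$.
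In the proofs we track the probability of $H^c$,
which moves in the opposite direction.


\section{Disconfirming $H$}
\label{sec:disconfirming}

If $\Gamma_y$ is partitioned into finitely many sets $S$ of positive probability,
the law of total probability states that
\begin{equation}\label{eq:average}
P(H^c \mid y) \;=\; \sum_S P(S \mid y)\, P(H^c \mid S).
\end{equation}
This is an average with positive weights.
So one of the values $P(H^c \mid S)$ lies strictly below $P(H^c \mid y)$
if and only if another lies strictly above it.

\subsection{Counterfactual Observations}

\begin{theorem}[Counterfactual Observations Eventually Disconfirm $H$]
\label{thm:counterfactual}
Let $x \in H$ be infinite and computable, and let $P \in \{M, \Mn\}$.
For all sufficiently large $t$ and all $a \neq x_t$ we have
$P(H \mid x_{<t}a) < P(H \mid x_{<t})$.
\end{theorem}
\begin{proof}
Let \textsc{Append} be the machine that runs $U$ on its input,
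copies the output up to and including the first symbol that disagrees with $x$,
and then prints $\nBR$.
Let $a \neq x_t$.
Whenever the output of $U$ starts with $x_{<t}a$,
the output of \textsc{Append} is $x_{<t}a\,\nBR$.
By \eqref{eq:universal} there is a $c > 0$, independent of $t$ and $a$, such that
$M(x_{<t}a\,\nBR) \geq c\, M(x_{<t}a)$.
With \eqref{eq:norm} this gives
\[
P(H^c \mid x_{<t}a)
\;\geq\; P(\nBR \mid x_{<t}a)
\;\geq\; M(\nBR \mid x_{<t}a)
\;\geq\; c .
\]
On the other hand, the sets $H^c \cap \Gamma_{x_{<t}}$ decrease to
$H^c \cap \{x\} = \emptyset$,
while $P(x_{<t}) \geq M(\{x\}) > 0$.
Hence $P(H^c \mid x_{<t})$ tends to $0$ and is eventually below $c$.
\qed
\end{proof}

If $x_t \neq \BR$ infinitely often, we may take $a = \BR$ at any large such $t$.
This yields \cite[Thm.~7]{LH} and \cite[Cor.~12]{LH}.

\subsection{The Unnormalized Prior}

\begin{theorem}[$M$ Disconfirms $H$ Infinitely Often]
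\label{thm:io}
Let $x \in H$ be infinite and computable.
There are infinitely many $t$ with $M(H \mid x_{1:t}) < M(H \mid x_{<t})$.
\end{theorem}
\begin{proof}
Let $S_t := \Gamma_{x_{<t}} \setminus \Gamma_{x_{1:t}}$
be the set of strings eliminated by observing $x_t$,
and let $b_t := M(H^c \cap S_t)$.
A string lies in $H^c \cap S_t$ if and only if one of its finite prefixes does,
and for finite strings this is decidable.
So by running $U$ on all inputs for more and more steps
we can approximate $b_t$ from below, uniformly in $t$.

For $n \geq 1$ let $t_n$ be the least $t$ with $b_t \leq 8^{-n}$.
The sets $S_t$ are disjoint, so $\sum_t b_t \leq 1$ and therefore $t_n \leq 8^n$.
Moreover, $t_n \to \infty$ because $b_t \geq M(x_{<t}\nBR) > 0$ for every $t$.

Consider two machines.
Each first draws $n \geq 1$ with probability $2^{-n}$,
by reading its input up to the first $1$, and then proceeds as follows.
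\begin{center}
\begin{tabular}{l@{\quad}p{0.72\textwidth}}
\textsc{Stall}: &
  For $t = 1, 2, \ldots$, wait until the approximation of $b_t$ exceeds $8^{-n}$,
  then print $x_t$. \\[3pt]
\textsc{Refute}: &
  Print $x_{1:8^n}\,\nBR$.
\end{tabular}
\end{center}
Fix $n$ and put $t := t_n$.
Having drawn $n$, \textsc{Stall} waits forever at step $t$,
so its output is exactly $x_{<t}$, which lies in $S_t$.
The output of \textsc{Refute} lies in $H^c \cap \Gamma_{x_{1:t}}$, since $t \leq 8^n$.
By \eqref{eq:universal}, both $M(S_t)$ and $M(H^c \cap x_{1:t})$
are at least $c\,2^{-n}$, for some $c > 0$ independent of $n$.
As soon as $2^n > c^{-2}$ we get
\[
M(H^c \mid S_t)
\;\leq\; \frac{8^{-n}}{c\,2^{-n}}
\;<\; c\,2^{-n}
\;\leq\; M(H^c \mid x_{1:t}).
\]
By \eqref{eq:average}, $M(H^c \mid x_{<t})$ lies strictly between the two outer terms.
Thus $x_{t_n}$ disconfirms $H$ for all large $n$.
\qed
\end{proof}

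For $x = \BR^\infty$ every one of these observations is a black raven,
so Nicod's criterion fails infinitely often.

\subsection{The Normalized Prior}

\begin{theorem}[$\Mn$ Eventually Confirms $H$]
\label{thm:norm}
Let $x \in H$ be infinite and computable.
For all sufficiently large $t$ we have $\Mn(H \mid x_{1:t}) > \Mn(H \mid x_{<t})$.
\end{theorem}
\begin{proof}
Since $\Mn(\{x_{<t}\}) = 0$,
equation \eqref{eq:average} expresses $\Mn(H^c \mid x_{<t})$
as an average of the four values $\Mn(H^c \mid x_{<t}a)$.
For large $t$, the three values with $a \neq x_t$ are strictly above this average
by Theorem~\ref{thm:counterfactual}.
So the value with $a = x_t$ is strictly below it.
\qed
\end{proof}

The remaining result of Leike and Hutter, \cite[Cor.~13]{LH},
follows by the same iteration as in their paper.

\begin{corollary}[Computability Is Needed]
\label{cor:incomputable}
There is an incomputable infinite $x \in H$ with
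$\Mn(H \mid x_{1:t}) < \Mn(H \mid x_{<t})$ for infinitely many $t$.
\end{corollary}
\begin{proof}
For a finite $y \in H$, Theorem~\ref{thm:counterfactual} applied to $y\,(\nBnR)^\infty$
gives an extension $y\,(\nBnR)^k \BR$ whose last symbol disconfirms $H$.
Start with the empty string and extend repeatedly.
The limit lies in $H$, and it is incomputable by Theorem~\ref{thm:norm}.
\qed
\end{proof}

\subsection{Random Observations}

The proof of the results of \cite{LH} is now complete, and we add one extension.
Let $\lambda$ be the distribution of an infinite string of independent uniform symbols
from $\{\BR, \BnR, \nBnR\}$.
The estimates in \cite[Ex.~14]{LH} leave open
how the belief in $H$ moves along such a string.
For $M$, the argument of Theorem~\ref{thm:io} still applies.

We use L\'evy's form of the Borel--Cantelli lemma~\cite[Thm.~12.15]{Williams}:
if each event $F_t$ is determined by $x_{1:t}$
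and $\sum_t \lambda(F_t \mid x_{<t}) = \infty$ almost surely,
then almost surely infinitely many $F_t$ occur.

\begin{theorem}[Disconfirmation on Uniform IID Observations]
\label{thm:iid}
For $\lambda$-almost every $x$
there are infinitely many $t$ with $M(H \mid x_{1:t}) < M(H \mid x_{<t})$.
\end{theorem}
\begin{proof}
Now let $b_t$ be the $M$-probability that the first $\nBR$ occurs at position $t$,
and let $t_n$ be the least $t$ with $b_t \leq 32^{-n}$.
As before, $b_t$ is uniformly approximable from below,
$t_n \leq 32^n$, and $t_n \to \infty$.
In \textsc{Stall} and \textsc{Refute}, replace $8$ by $32$
and sample the symbols of $x$ from $\lambda$ using further coin flips.
By \eqref{eq:universal} there is a $c > 0$ such that
both $M(\{y\})$ and $M(H^c \cap y)$ are at least $c\,2^{-n}\lambda(y)$,
for all $n$ and all $y \in H$ of length $t_n - 1$.

Draw $x$ from $\lambda$ and put $y := x_{<t_n}$.
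The ratios $M(y)/\lambda(y)$ and $M(y\,\nBR)/\lambda(y)$
have expectation at most $1$ and $32^{-n}$, respectively.
By Markov's inequality, each of the bounds
\[
M(y) \leq 2^n \lambda(y)
\qquad\text{and}\qquad
M(y\,\nBR) \leq 16^{-n} \lambda(y)
\]
fails with probability at most $2^{-n}$.
This is summable, so almost surely both hold for all large $n$.
With $S := \{y\} \cup \Gamma_{y\nBR}$ we then have, for all large $n$,
\[
M(H^c \mid S)
\;\leq\; \frac{16^{-n}}{c\,2^{-n}}
\;<\; \frac{c\,2^{-n}}{2^n}
\;\leq\; M(H^c \mid y).
\]
The set $S$ and the three cylinders $\Gamma_{ya}$ with $a \neq \nBR$ partition $\Gamma_y$.
By \eqref{eq:average}, one of these three symbols disconfirms $H$ after $y$.
So almost surely there are infinitely many $t$ at which
the conditional $\lambda$-probability of disconfirmation given $x_{<t}$
is at least $1/3$.
L\'evy's lemma finishes the proof.
\qed
\end{proof}


\section{Discussion}

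The proofs locate the difference between the two priors in a single string.
Observing $x_t$ eliminates the strings that continue $x_{<t}$ with a wrong symbol,
and it eliminates the finite string $x_{<t}$ itself.
Among the wrong continuations, at least a fixed fraction of the weight is against $H$,
so losing them eventually helps $H$.
The string $x_{<t}$ belongs to $H$, so losing it hurts.
Under $\Mn$ this string has no weight.
Under $M$ it infinitely often has enough weight to decide the outcome.

Accordingly, Theorem~\ref{thm:io} relies on $U$ simulating
a machine that falls silent, as does the proof in \cite{LH}.
Dominance on cylinders alone, a weaker property~\cite[Thm.~16]{WSH}, would not suffice.
To see this, let $\nu$ equal $M/2$ on the set of strings
that disagree with $x$ at some position,
give weight $1/2$ to $x$, and put the remaining weight on the empty string.
Then $\nu(y)$ is approximable from below and is at least $M(y)/2$ for every $y$.
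Yet the arguments for Theorems~\ref{thm:counterfactual} and~\ref{thm:norm}
apply to $\nu$, so under $\nu$ all but finitely many symbols of $x$ confirm $H$.

The complexity estimates of \cite{Hutter,LH} retain their own interest,
since they give the order of magnitude of the probabilities involved,
which our argument does not.
Nicod's criterion concerns only the direction in which the belief moves,
and this can be determined without them.


\section*{List of Notation}
\label{app:notation}

\begin{tabular}{l@{\quad}p{0.76\textwidth}}
$\X$ & the alphabet of the four possible observations \\
$\BR$, $\nBR$ & black raven, non-black raven \\
$\BnR$, $\nBnR$ & black non-raven, non-black non-raven \\
$\X^\sharp$ & finite and infinite strings over $\X$ \\
$x_{1:t}$, $x_{<t}$ & the prefixes of $x$ of length $t$ and $t-1$ \\
$\Gamma_y$ & the string $y$ together with all its extensions \\
$H$, $H^c$ & the strings without $\nBR$, the strings with $\nBR$ \\
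$P_T$ & output distribution of the machine $T$ on fair coin flips \\
$U$ & the fixed universal monotone machine \\
$M$, $\Mn$ & Solomonoff's prior $P_U$ and its normalization \eqref{eq:norm} \\
$S_t$ & the strings eliminated by observing $x_t$ \\
$b_t$ & the weight that \textsc{Stall} watches at step $t$ \\
$t_n$ & the step at which \textsc{Stall} waits forever after drawing $n$ \\
$\lambda$ & the uniform i.i.d.\ distribution on $\{\BR, \BnR, \nBnR\}^\infty$
\end{tabular}

\end{document}
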